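# Learning from Weak Teachers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Urner, Ben-David and Shamir showed that cheap, error-prone labels can reduce the number of expert labels needed for agnostic learning. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. Every decision of the algorithm is governed by the signs of two sums of i.i.d. random variables, and a single application of Chebyshev's inequality shows that these signs are rarely wrong. The proof never counts the sample points in a ball or bounds the error of a local average. It also gives an explicit number of weak labels that suffices.

## 1 Introduction

Suppose that a collection of images can be labeled either by an expert, whose time is expensive, or by novices, who are reliable only on clear cases. A natural plan is to pool the novices' answers on similar images, accept the majority where it is overwhelming, and send the remaining images to the expert. The main theorem of Urner, Ben-David and Shamir [9, Theorem 2] justifies this plan. Under mild conditions on the data, it preserves the guarantee of any agnostic learner while consulting the expert on only a fraction of the sample.

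Most of the work in their proof goes into showing that a local average of weak labels is accurate. Such an average is a ratio whose denominator is random and may be small or zero. However, the algorithm only asks on which side of a threshold the ratio lies, and that question can be answered without dividing.

### 1.1 Outline of the proof and results

Sections 2 to 4 recall the model. In Section 5 we describe the algorithm and express its decisions through two sums, which we call *votes*. Section 6 contains the proof. It consists of one lemma, which says that a vote seldom has the wrong sign, and a short deduction of the theorem. The only tools are Fubini's theorem and the inequalities of Markov and Chebyshev.

As in [9, Lemma 5 and Corollary 1], the bound on the number of expert labels is a bound on its expectation. The wording of [9, Theorem 2] omits the word "expected". In a discussion after the proof we show that it cannot be omitted in general, and we also bound the actual number of calls.

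### 1.2 Previous work

The proof in [9] passes through five lemmas and an intermediate theorem. It splits the weak sample into $k$ blocks and applies an external missing-mass bound to show that most balls contain $k$ sample points. It then conditions on the sample locations, applies Hoeffding's inequality, and combines the two estimates by twice exchanging the order of quantification over the sample and the test point. Our lemma replaces all of these steps. The closing comparison of the true labels with the algorithm's labels follows the idea of [9, Lemmas 3–5], and we prove it in full. We know of no later proof of the theorem. Zhang and Chaudhuri [10] study weak and strong labelers in a different model.

One could also shorten [9] by quoting a risk bound for window regression, such as [5, Theorem 5.2] in Euclidean space. This moves the work into the proof of that bound, which requires a conditional bias–variance decomposition, a lemma on inverse binomial moments, a separate estimate for empty balls, and a covering argument. We keep only the covering argument and an unconditional variance computation.

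The ingredients are classical. Covering arguments of this kind go back to Devroye and Wagner [3] and Spiegelman and Sacks [8], and we use the form found in [5, Chapter 5]. Expressing a window classifier through unnormalized sums is standard [2, Chapter 10]. Bounding only the chance that a local vote falls on the wrong side of a threshold is familiar from analyses of plug-in rules, such as that of Chaudhuri and Dasgupta [1]. Our contribution is to observe that these ideas reduce the weak-teacher theorem to one second-moment estimate.

## 2 Preliminaries

Let $(\mathcal X,\Delta)$ be a metric space, and let $B_\beta(x)$ be the closed ball of radius $\beta$ around $x$. We assume that for every $\beta>0$ finitely many such balls cover $\mathcal X$. In [9] this assumption is made in the proof of Lemma 1. All sets and functions are taken to be measurable.

We write $P=(D,p)$ for the distribution of $(x,p(x))$, where $x\sim D$ and $p:\mathcal X\to\{0,1\}$. Thus the true labels are deterministic, as throughout the analysis in [9]. For a hypothesis $h$ and a class $H$, put
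$$\mathrm{Err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y],\qquad \mathrm{opt}_H(P)=\inf_{h\in H}\mathrm{Err}_P(h).$$

**Definition 1.** An algorithm $B$ is an *agnostic learner* for $H$, with sample size $m_B$, if for all $\epsilon,\delta>0$ and every distribution $P$ on $\mathcal X\times\{0,1\}$ the following holds. Given $m_B(\epsilon,\delta)$ i.i.d. examples from $P$, with probability at least $1-\delta$ it returns an $h\in H$ with $\mathrm{Err}_P(h)\le \mathrm{opt}_H(P)+\epsilon$.

## 3 The model of weak teachers

Let $s(x,z)=f(\Delta(x,z))$ be a similarity function, where $f:[0,\infty)\to[0,1]$ is continuous and non-increasing with $f(0)=1$. The *smoothed labeling function* is
$$\pi(x)=\frac{\mathbb E_{z\sim D}[s(x,z)p(z)]}{\mathbb E_{z\sim D}[s(x,z)]}.$$
Asked about $x$, the *strong teacher* answers $p(x)$. The *weak teacher* answers 1 with probability $\pi(x)$ and 0 otherwise, independently for each example. We assume that $\pi$ is $L$-Lipschitz for a fixed $L>0$. This choice of weak teacher and the Lipschitz condition are the standing assumptions of [9, Section 3.1].

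## 4 Mildness properties of distributions

The theorem involves two conditions from [9]. The first limits the mass of points with mixed neighborhoods. The second limits the mass of points that disagree with nearly all of their neighbors.

**Definition 2.** $P$ is *$\psi$-nice* if, for all $\lambda\in[0,1/2]$,
$$\Pr_{x\sim D}\big[\lambda\le\pi(x)\le1-\lambda\big]\le\psi(\lambda).$$

**Definition 3.** $P$ is *$\varphi$-locally conservative* if, for all $\lambda\in[0,1]$,
$$\Pr_{x\sim D}\big[|\pi(x)-p(x)|>1-\lambda\big]\le\varphi(\lambda).$$

Whenever we evaluate $\psi$ or $\varphi$, the argument is understood to lie in the corresponding interval.

## 5 The learning algorithm

The algorithm of [9] uses a radius $\beta$, a threshold $\eta\in[0,1]$ and an agnostic learner $B$. It receives a weakly labeled sample $S=((X_i,Y_i))_{i=1}^n$ and an independent unlabeled sample $T$, both with instances drawn i.i.d. from $D$.

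1. For each $x\in T$, compute the average $w(x)$ of the labels $Y_i$ with $X_i\in B_\beta(x)$.
2. If $\eta\le w(x)\le1-\eta$, *query* the strong teacher for the label of $x$. Otherwise *guess* the label 1 if $w(x)\ge1/2$, and the label 0 if not.
3. Run $B$ on $T$ with these labels and return its output.

(We have corrected two misprints in [9, Section 5], in the normalization of the average and in the majority rule, to agree with their use in Lemmas 2 and 3 there.) If the ball contains no sample point, the algorithm may follow any fixed rule for querying or guessing.

Define the *vote at threshold $t\in[0,1]$* by
$$V_t(x)=\sum_{i=1}^n (Y_i-t)\,\mathbf 1[X_i\in B_\beta(x)].$$
It has the sign of $w(x)-t$ if the ball contains a sample point, and it is zero otherwise. In both cases,
$$
\begin{aligned}
x\text{ is queried}&\ \Longrightarrow\ V_\eta(x)\ge0\ \text{ and }\ V_{1-\eta}(x)\le0,\\
0\text{ is guessed at }x&\ \Longrightarrow\ V_\eta(x)\le0,\\
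1\text{ is guessed at }x&\ \Longrightarrow\ V_{1-\eta}(x)\ge0.
\end{aligned}\tag{1}
$$

## 6 Analysis

In 6.1 we show that votes are rarely misleading, and in 6.2 we deduce the theorem. Fix $\epsilon_0>0$ and set $\beta=\epsilon_0/(2L)$. Let $R$ be the number of balls of radius $\beta/2$ needed to cover $\mathcal X$. Removing overlaps partitions $\mathcal X$ into $R$ *cells* of diameter at most $\beta$.

### 6.1 Reliability of the votes

The vote at threshold $t$ is *misleading* at $x$ if
$$\pi(x)\ge t+\epsilon_0\ \text{ and }\ V_t(x)\le0,\qquad\text{or}\qquad \pi(x)\le t-\epsilon_0\ \text{ and }\ V_t(x)\ge0.$$
Let $F_t$ be the set of such points. It depends on $S$.

**Lemma 1.** *For every $t\in[0,1]$ we have $\mathbb E_S[D(F_t)]\le 4R/(n\epsilon_0^2)$.*

*Proof.* Fix a point $x$ in a cell $C$ of positive mass, and put $q=D(B_\beta(x))\ge D(C)$. The vote $V_t(x)$ is a sum of $n$ i.i.d. terms. Each lies in $[-1,1]$ and is nonzero with probability at most $q$, so its variance is at most $q$.

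Suppose that $\pi(x)\ge t+\epsilon_0$. By the Lipschitz condition, $\pi-t\ge\epsilon_0/2$ on $B_\beta(x)$, so each term has mean $\int_{B_\beta(x)}(\pi-t)\,dD\ge q\epsilon_0/2$. Chebyshev's inequality gives
$$\Pr_S[x\in F_t]=\Pr_S[V_t(x)\le0]\le\frac{nq}{(nq\epsilon_0/2)^2}\le\frac{4}{n\epsilon_0^2\,D(C)}.$$
If $\pi(x)\le t-\epsilon_0$, the same argument applies to $-V_t(x)$, and if $|\pi(x)-t|<\epsilon_0$ then $x\notin F_t$. Hence each of the $R$ cells contributes at most $4/(n\epsilon_0^2)$ to $\int\Pr_S[x\in F_t]\,dD(x)=\mathbb E_S[D(F_t)]$. □

### 6.2 Sample complexity analysis

**Theorem 1** ([9, Theorem 2]). *Let $B$ be an agnostic learner for a class $H$ of finite VC-dimension. Let $\epsilon,\gamma,\epsilon_0>0$, $\delta\in(0,1)$, $\eta$, $\psi$ and $\varphi$ be given, with $2(\varphi(\eta+\epsilon_0)+\gamma)\le\epsilon/2$. Put*
$$m=m_B(\epsilon/2,\delta/2),\qquad M=\left\lfloor\frac{16R}{\gamma\delta\epsilon_0^2}\right\rfloor+1.$$
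*Let $P$ be any $\psi$-nice and $\varphi$-locally conservative distribution, and run the algorithm with $|S|=n\ge M$ and $|T|=m$. Then, with probability exceeding $1-\delta$, both of the following hold:*

1. *The output $h$ satisfies $\mathrm{Err}_P(h)\le\mathrm{opt}_H(P)+\epsilon$.*
2. *The expected number of calls to the strong teacher, given $S$, is at most $(\psi(\eta-\epsilon_0)+\gamma)\,m$.*

*The same bound holds for the unconditional expected number of calls.*

*Proof.* Let $F=F_\eta\cup F_{1-\eta}$. Lemma 1 gives $\mathbb E_S[D(F)]<\gamma\delta/2$, so by Markov's inequality $D(F)\le\gamma$ with probability exceeding $1-\delta/2$.

The sample $S$ determines the set $Q_S\subseteq\mathcal X$ of points that would be queried, and the label $p_S(x)$ that each point would receive. For $x\notin F$, the implications (1) become
$$
\begin{aligned}
x\text{ is queried}&\ \Longrightarrow\ \eta-\epsilon_0<\pi(x)<1-\eta+\epsilon_0,\\
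0\text{ is guessed at }x&\ \Longrightarrow\ \pi(x)<\eta+\epsilon_0,\\
1\text{ is guessed at }x&\ \Longrightarrow\ \pi(x)>1-\eta-\epsilon_0.
\end{aligned}
$$
By the last two lines, a wrong guess outside $F$ forces $|\pi(x)-p(x)|>1-(\eta+\epsilon_0)$. Queried labels are correct, so Definitions 2 and 3 yield
$$D(Q_S)\le\psi(\eta-\epsilon_0)+D(F),\qquad D(p_S\ne p)\le\varphi(\eta+\epsilon_0)+D(F).\tag{2}$$
Given $S$, the expected number of calls is $mD(Q_S)$, so the first inequality proves both claims about calls.

Now fix $S$ with $D(F)\le\gamma$, and let $P_S=(D,p_S)$. The second inequality gives $D(p_S\ne p)\le\epsilon/4$, so the errors of any hypothesis under $P$ and $P_S$ differ by at most $\epsilon/4$. The learner $B$ receives $m$ i.i.d. examples from $P_S$. Hence, with probability at least $1-\delta/2$,
$$\mathrm{Err}_P(h)\le\mathrm{Err}_{P_S}(h)+\frac\epsilon4\le\mathrm{opt}_H(P_S)+\frac{3\epsilon}4\le\mathrm{opt}_H(P)+\epsilon.$$
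The two failure probabilities sum to less than $\delta$. □

**Discussion.** The proof of the theorem is complete. We now explain why it counts calls in expectation, and what can be said about their actual number.

*The expectation cannot be dropped.* Give the points $0,1,3\in\mathbb R$ the masses $1/4,1/4,1/2$ and the labels $0,1,0$. Let $f=1$ on $[0,1]$ and $f=0$ on $[2,\infty)$. Then $\pi(0)=\pi(1)=1/2$ and $\pi(3)=0$, so we may take $\psi=1/2$ on $(0,1/2]$ and $\varphi=0$ on $[0,1/2]$. Choose $\eta=1/5$, $\epsilon_0=1/10$, $\delta<1/4$, a learner with $m\ge1$, and $\gamma<\min\{\epsilon/4,1/(2m)\}$.

Whatever the radius, each of $w(0)$ and $w(1)$ converges to $1/2$ or $1/4$ as $n\to\infty$. So both points lie in $Q_S$ with probability tending to 1. Independently, by the symmetry of $\mathrm{Bin}(m,1/2)$, more than half of $T$ falls on these points with probability at least $1/4$. The algorithm then makes at least $(m+1)/2>(\psi(\eta-\epsilon_0)+\gamma)m$ calls.

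The bound does hold for the actual number of calls if $\gamma$ is not too small. Up to rounding, it can also be enforced for every $\gamma$ at the cost of additional unlabeled points.

**Corollary 1.** *In the setting of Theorem 1, let $b=(\psi(\eta-\epsilon_0)+\gamma)m$.*

1. *If $m\gamma^2\ge2\ln(4/\delta)$ and $n\ge4M$, then with probability exceeding $1-\delta$ the algorithm meets the error bound and makes at most $b$ calls.*
2. *Suppose that, before making any call, the algorithm redraws $T$ until at most $\lceil b\rceil$ of its points lie in $Q_S$. Then it never makes more than $\lceil b\rceil$ calls. For all $n$ above a bound independent of $P$, it halts and meets the error bound with probability exceeding $1-\delta$.*

*Proof.* By Lemma 1 and Markov's inequality, $D(F)\le\gamma/2$ except with probability at most $\rho=16R/(n\gamma\epsilon_0^2)$. For such $S$, by (2), the number of points of $T$ in $Q_S$ is binomial with success probability at most $r=b/m-\gamma/2$.

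For the first claim, $\rho<\delta/4$, and Hoeffding's inequality [6] bounds the probability of more than $b$ calls by $e^{-m\gamma^2/2}\le\delta/4$. The learner $B$ fails with probability at most $\delta/2$.

For the second, let $k=\lceil b\rceil$. If $k\ge m$, the algorithm is unchanged. Otherwise we use the fact that $k$ is a median of $\mathrm{Bin}(m,k/m)$ ([7]; see also [4]). Since $r<k/m<1$, it follows that $a=\Pr[\mathrm{Bin}(m,r)\le k]>1/2$. Each draw of $T$ is accepted with probability at least $a$. So the loop ends almost surely, and $B$ fails on the accepted draw with probability at most $\delta/(2a)<\delta$. It remains to take $n$ so large that $\rho<\delta-\delta/(2a)$. □

## 7 Concluding remarks

The estimation theorem of [9] was not needed above, but it also follows from Lemma 1. The proof of the lemma treats each $x$ separately, so $t$ may depend on $x$. For $\epsilon_0\le1/2$, take the two thresholds $\pi(x)\pm\epsilon_0$, clipped to $[0,1]$. If $w(x)$ is undefined or differs from $\pi(x)$ by more than $\epsilon_0$, one of these two votes is misleading. Markov's inequality then gives [9, Theorem 1].

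The argument also adapts to weaker assumptions. If the weak teacher's probability of answering 1 is only within $\nu<\epsilon_0$ of $\pi$, it suffices to replace $\epsilon_0$ by $\epsilon_0-\nu$ in $\beta$ and $M$. If $\mathcal X$ is only separable, one can use $R$ cells that cover all but $\gamma\delta/4$ of the mass and double $M$. In that case $R$ depends on $D$.
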